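# Efficient displacement convex optimization with internal energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods minimize Lipschitz displacement convex functions with a number of gradient evaluations that does not depend on the dimension. This guarantee leaves out internal energies, such as those of porous media, fast diffusion and congestion, which depend on the density and cannot be evaluated on particles. We prove that dimension-free polynomial complexity survives the addition of *any* internal energy satisfying McCann's condition. On a ball in $\mathbb R^d$, a randomized method estimates the optimal value and samples from an $\epsilon$-optimal density, up to a small total variation error. It uses $\mathrm{poly}(1/\epsilon)$ gradient evaluations on $O(1/\epsilon^2)$ particles each. The polynomial depends on neither $d$ nor the internal energy. Conversely, for smooth internal energies that violate the condition, every algorithm needs $\exp(\Omega(\epsilon^{-1/2}))$ evaluations in high dimension. Within this class, McCann's condition is therefore the exact boundary of polynomial complexity.

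## 1 Introduction

Many equilibria minimize a function of a probability measure. Examples are the ground state of an interacting gas [2], the steady states of aggregation–diffusion equations [3], and the resting state of a crowd [4]. The objective typically has two parts:

$$F(\rho)=G(\rho)+U(\rho),\qquad U(\rho)=\int f(\rho(x))\,dx. \tag{1}$$

The function $G$ collects potentials and interactions, and it makes sense on point clouds. The *internal energy* $U$ resists compression. McCann [2] found a condition on $f$ under which $U$ is convex along optimal transport, and used it to prove uniqueness of equilibria.

Daneshmand, Lee and Jin [1] asked whether displacement convexity also makes optimization efficient. For $U=0$, they run gradient descent on

$$g(w)=G(\mu_w),\qquad \mu_w=\frac1n\sum_{i=1}^n\delta_{w_i}. \tag{2}$$

Under Lipschitz assumptions, they reach accuracy $\epsilon$ with $O(1/\epsilon^2)$ particles and $O(d/\epsilon^4)$ computations. They name the exclusion of entropy as a major limitation, and they ask for lower bounds.

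The restriction $U=0$ is severe. When $d\ge2$, collapsing a measure to its mean never increases a Lipschitz displacement convex function (Proposition 3.1). It is the internal energy that spreads the minimizer out. Entropy can be simulated by adding noise of constant strength. For other internal energies, the required noise depends on the local density, and estimating a density from neighboring particles suffers from the curse of dimensionality.

### 1.1 Main contributions

We determine which internal energies can be optimized efficiently. Table 1 summarizes the results.

**Upper bound.** Under McCann's condition, $\mathrm{poly}(1/\epsilon)$ evaluations of (2) and its gradient suffice, uniformly in $d$ and $f$ (Theorem 6.1). The method never estimates a density from neighboring particles. Each particle receives an energy level. It diffuses when its potential is below that level and follows the gradient when it is above. The internal energy only determines the distribution of the levels.

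**Approximation error.** Each evaluation involves $O(1/\epsilon^2)$ particles. This holds under the kernel Lipschitz condition of [1], and also for all convex Lipschitz potentials and pair interactions (Proposition 7.1).

**Lower bound.** If a smooth internal energy violates McCann's condition, the complexity is not polynomial even in $(d,1/\epsilon)$ (Theorem 8.1). For power laws $\rho^m$, the transition occurs at McCann's exponent $m=1-1/d$.

| Internal energy | Function $G$ | Oracle calls | Reference |
|---|---|---|---|
| none | admissible | $O(\epsilon^{-2})$ | [1] |
| any convex $f$ | convex potential | $\mathrm{poly}(1/\epsilon)$ | Theorem 4.1 |
| satisfies McCann's condition | admissible | $\mathrm{poly}(1/\epsilon)$ | Theorem 6.1 |
| smooth, violates it | admissible | $\exp(\Omega(\epsilon^{-1/2}))$ | Theorem 8.1 |

*Table 1. The upper bounds are independent of $d$. The lower bound holds for $d\gtrsim\epsilon^{-1}\log(1/\epsilon)$. Admissibility is Definition 3.2.*

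All proofs are in the appendix.

## 2 Related works

When $U$ is the entropy, problem (1) can be solved with interacting Langevin particles [5, 6]. Monmarché [7] recently proved acceleration for the kinetic version of these dynamics. These methods rely on the linearity of the diffusion.

Particle methods for nonlinear diffusion recover the density with a mollifier [8, 9] or from optimal transport cells [10, 11]. They resolve the measure in space, which takes exponentially many particles in $d$. Lavigne [12] studies conditional gradient methods with entropy, Fisher information and $L^p$ regularizers. The bounds on the optimality gap there assume convexity along mixtures, which displacement convex interactions generally lack. We know of no earlier guarantee for (1) with general $f$ that is even polynomial in $d$.

Random walks sample convex bodies and compute their volumes [13, 14], and they extend to some densities that are not log-concave [15]. Their cost grows polynomially with $d$. We use annealing as in [14], but need only the $d$-th root of a volume. Our sampling lemma is a variant of known analyses of nonsmooth Langevin algorithms [16, 17].

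Arnese and Lacker [18] and Lavenant and Zanella [19] use displacement convexity to analyze coordinate ascent variational inference. Theorem 5.1 carries the argument of [19] from entropy to general internal energies and inexact updates. We also use stability of regularized risk minimization [20], the Frank–Wolfe method [21], and the classical hidden-well approach to lower bounds [22].

## 3 Displacement convex functions

Throughout, $d\ge2$ and $\Omega$ is the closed unit ball of $\mathbb R^d$. Other radii follow by scaling. Lebesgue measure $dx$ is normalized so that $|\Omega|=1$, and $\upsilon$ is the uniform law on $\Omega$. For $w\in(\mathbb R^d)^n$, set $\|w\|^2=\frac1n\sum_i|w_i|^2$. The letter $C$ denotes universal constants that may change between occurrences.

### 3.1 Lipschitz functions

A function of measures is *displacement convex* if it is convex along $t\mapsto\mathrm{law}((1-t)X+tY)$ for every $W_2$-optimal coupling $(X,Y)$. The next fact is a case of a theorem of Cavagnari, Savaré and Sodini [23].

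**Proposition 3.1.** *If $G$ is displacement convex and $L$-Lipschitz for $W_2$, then $g$ is convex and $L$-Lipschitz for $\|\cdot\|$. Moreover, $G(\delta_{\int x\,d\mu})\le G(\mu)$.*

**Definition 3.2.** A function $G:\mathcal P_2(\mathbb R^d)\to\mathbb R$ is *$L$-admissible* if it is displacement convex, is $L$-Lipschitz for $W_2$, and satisfies

$$\Big|\mathbb E\,G(\mu_X)-G\Big(\frac1n\sum_{i=1}^n\rho_i\Big)\Big|\le\frac L{\sqrt n} \tag{3}$$

for all $n$ and all independent $\Omega$-valued $X_i\sim\rho_i$.

An *oracle call* returns $g(w)$ and a subgradient of $g$ at a chosen $w$. This is the only access to $G$. The internal energy is known.

### 3.2 Internal energies

We describe an internal energy by its *profile* $\Psi$:

$$U(\rho)=\int\Psi\big(\rho^{-1/d}\big)\rho\,dx,\qquad f(u)=u\Psi(u^{-1/d}),\qquad f(0)=0.$$

Here $\rho^{-1/d}$ is the radius of the ball whose uniform law has density $\rho$. We write $F^*$ for the infimum of $F$ over probability densities on $\Omega$.

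**Definition 3.3.** A lower semicontinuous profile $\Psi:(0,\infty)\to\mathbb R\cup\{\infty\}$ with $\Psi(1)<\infty$ satisfies *McCann's condition* if it is convex and nonincreasing.

Under this condition, displacement interpolants of densities on $\Omega$ are densities on $\Omega$, and $U$ is convex along them [2, Theorem 2.2].

**Example 3.4.** The condition holds for each of the following, and for their positive combinations:

- the entropy $f(u)=u\log u$;
- the power law $f(u)=u^m/(m-1)$, for $m\ge1-1/d$ and $m\ne1$;
- the congestion constraint $\rho\le\bar u$ with $\bar u\ge1$, where $f=0$ on $[0,\bar u]$ and $f=\infty$ beyond.

## 4 Optimization of linear functions

We begin with a convex potential $V$ and no interaction:

$$\Phi_V(\sigma)=U(\sigma)+\int V\,d\sigma,\qquad \Phi_V^*=\inf_\sigma\Phi_V(\sigma).$$

We allow inexact gradients. A *$\zeta$-oracle* for a convex $\Lambda$-Lipschitz function returns, at any point $x$, a $\Lambda$-Lipschitz affine minorant that is within $\zeta$ of the function at $x$.

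**Theorem 4.1.** *Let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, with $f(0)=0$ and $f(1)<\infty$. Let $V$ be convex and $1$-Lipschitz on $\mathbb R^d$, and let $0<\delta\le1/2$. Using $\delta^{-C}$ calls to a $\delta^C$-oracle for $V$, one can construct a number $\widehat U$ and a sampler with law $\nu$ on $\Omega$ such that*

$$\mathbb E[\Phi_V(\sigma)-\Phi_V^*]\le\delta,\qquad \mathbb E\,\mathrm{TV}(\nu,\sigma)\le\delta,\qquad \mathbb E|\widehat U-U(\sigma)|\le\delta$$

*for a density $\sigma$ determined by the run. Each sample costs $\delta^{-C}$ further calls.*

For a level $t$, define the clipped potential

$$H_t(x)=(V(x)-t)_++2(|x|-1)_+.$$

Fix a small $\eta$ and set $\beta=4/\eta^2$. The sampler draws a level $t$ and runs perturbed gradient descent from $y_0=0$:

$$y_{k+1}=y_k-\gamma(p_k+2\eta y_k)+\sqrt{2\gamma(1-\eta\gamma)/d}\;\xi_k,\qquad \xi_k\sim N(0,I). \tag{PGD}$$

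Here $p_k$ is the slope returned by the oracle for $\beta H_t$ at $y_k$.

Each level yields a law with a known density bound, and the method mixes these laws. The bounds are accurate only up to factors $e^{O(\eta d)}$, which can change $U$ by an infinite amount. We therefore err toward lower density, which never increases $U$. By the Brunn–Minkowski inequality and concentration on the ball, this costs only $O(\sqrt\eta)$ in potential energy, in every dimension.

The mixing weights solve a *water-filling problem*: minimize $\sum_j l_j(f(u_j)+c_ju_j)$ over $u_j\ge0$ with $\sum_jl_ju_j=1$. This is the only place where $f$ enters. It amounts to a search for one Lagrange multiplier and makes no oracle calls. We treat its solution as available.

## 5 Optimization of smooth functions

To handle interactions, we replace each particle in (2) by a density. Let $h$ be convex and $\ell$-smooth on $(\mathbb R^d)^n$, and $\lambda$-strongly convex on $\Omega^n$, all for $\|\cdot\|$. For independent $X_i\sim\rho_i$, define

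$$\mathcal E(\rho_1,\dots,\rho_n)=\mathbb E\,h(X)+\frac1n\sum_iU(\rho_i),\qquad \mathcal E^*=\inf\mathcal E.$$

Up to an additive constant, $n\mathcal E$ depends on $\rho_i$ through $\Phi_{V_i}(\rho_i)$, where

$$V_i(x)=n\,\mathbb E\,h(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n)$$

is convex. Start from $\rho_i=\upsilon$ for all $i$. At each step, choose $i$ uniformly and replace $\rho_i$ by a density $\sigma$ satisfying

$$\mathbb E[\Phi_{V_i}(\sigma)-\Phi^*_{V_i}]\le\alpha. \tag{4}$$

**Theorem 5.1.** *Assume McCann's condition, and let $\Delta_k=\mathbb E[\mathcal E-\mathcal E^*]$ after $k$ steps.*

*(a) If $\lambda>0$, then*
$$\Delta_k\le\Big(1-\frac\lambda{\ell n}\Big)^k\Delta_0+\frac{\alpha\ell}\lambda.$$

*(b) If $\lambda=0$, then*
$$\Delta_k\le\frac{n\max(2\Delta_0,8\ell)}{k+2n}+\frac{\alpha k}n.$$

Counting $n$ updates as one iteration, these rates have the same order as those of particle gradient descent in [1]. They require no smoothness of $U$.

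## 6 Optimization of Lipschitz functions

**Theorem 6.1.** *There is a universal constant $C$ with the following property. Let $G$ be $L$-admissible, let $\Psi$ satisfy McCann's condition, and let $0<\epsilon\le L/2$. A randomized algorithm makes $(L/\epsilon)^C$ oracle calls, each on $O(L^2/\epsilon^2)$ particles. It returns a number $\widehat F$ and a sampler with law $\nu$ such that*

$$\mathbb E[F(\rho)-F^*]\le\epsilon,\qquad \mathbb E\,\mathrm{TV}(\nu,\rho)\le\epsilon/L,\qquad \mathbb E|\widehat F-F^*|\le\epsilon$$

*for a density $\rho$ determined by the run. The remaining work is $d(L/\epsilon)^C$ real arithmetic operations and random draws, and $(L/\epsilon)^C$ water-filling problems of that size. Each sample obeys the same cost bounds.*

The profile may depend on $d$ in any way. Markov's inequality turns the conclusions into guarantees that hold with probability $2/3$.

The algorithm takes $h$ to be a regularized Moreau envelope of $g$ and keeps one sampler for each of the $n$ particles. It repeats three steps:

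1. Choose a particle $i$ at random, and draw a batch of configurations of the other particles.
2. Average over the batch to obtain an empirical version of $V_i$.
3. Build a new sampler for particle $i$ by Theorem 4.1.

The output is the uniform mixture of the $n$ samplers. Each sampler stores its batch, so samplers never call one another. We do not approximate $V_i$ uniformly, since the batch size would then depend on $d$. Instead, we use the stability of approximate minimizers in $W_2$, which again follows from displacement convexity.

## 7 Approximation error

Condition (3) covers both the kernel Lipschitz class of [1] and the interactions of [2].

**Proposition 7.1.** *The left side of (3) is at most:*

*(a) $L_0\sqrt{B_0/n}$, if $|G(\mu)-G(\nu)|\le L_0\,\mathrm{MMD}_K(\mu,\nu)$ for all $\mu,\nu$ on $\Omega$, where $K$ is a positive definite kernel with $K(x,x)\le B_0$ on $\Omega$;*

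*(b) $\mathrm{Lip}(W)/n$, if $G(\mu)=\int V\,d\mu+\frac12\iint W(x-y)\,d\mu(x)\,d\mu(y)$.*

### 7.1 Application to interacting gases and crowds

If $V$ and $W$ are convex and $L$-Lipschitz, the function in (b) is convex along every coupling and $2L$-Lipschitz. It is therefore $2L$-admissible, and an oracle call costs $O(n^2)$ evaluations of $V$ and $W$.

**Corollary 7.2.** *For such $V$ and $W$, and for every $f$ in Example 3.4, the energy*

$$\int f(\rho)\,dx+\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y)$$

*can be minimized on $\Omega$, in the sense of Theorem 6.1, with $(L/\epsilon)^C$ evaluations of $V$, $W$ and their subgradients.*

## 8 Lower bound

The lower bound concerns two tasks, each to be achieved with probability $2/3$:

- **(i)** Estimate $F^*$ within $\epsilon$.
- **(ii)** Construct a sampler whose law is within total variation $\epsilon/L$ of an $\epsilon$-optimal density.

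An algorithm *uses $Q$ calls* if the run and each sample make at most $Q$ oracle calls. A call may involve any number of particles.

**Theorem 8.1.** *Let $\Psi\in C^2(0,\infty)$ be nonincreasing, with $\Psi(r)\ge-A(1+r^p)$ for some $A,p\ge1$. Suppose that $\Psi''<0$ at some point of $(0,1)$. Then there are $L,c_1,c_2,\epsilon_0>0$, depending only on $\Psi$, with the following property. If $\epsilon\le\epsilon_0$ and $d\ge c_1\epsilon^{-1}\log(1/\epsilon)$, every randomized algorithm that achieves (i) for all $L$-admissible $G$ uses at least $\exp(c_2/\sqrt\epsilon)$ calls. The same holds for (ii).*

Rescaling a ball of radius $R$ to $\Omega$ replaces $\Psi(r)$ by $\Psi(Rr)$. Theorems 6.1 and 8.1 therefore give a dichotomy.

**Corollary 8.2.** *Let $\Psi$ be a $C^2$ nonincreasing profile satisfying the growth bound above. Each task can be achieved with $\mathrm{poly}(d,1/\epsilon)$ calls, for every fixed ball and every fixed $L$, if and only if $\Psi$ satisfies McCann's condition.*

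For example, $U(\rho)=-\int\rho^{1-s/d}\,dx$ with fixed $s>0$ has profile $-r^s$. The problem is polynomial for $s\le1$ and is not polynomial for $s>1$. In both cases $U$ is convex along mixtures once $d>s$, and Theorem 4.1 applies. The hardness arises only when interactions are combined with a failure of displacement convexity.

## 9 Discussions

McCann's condition was introduced to prove that equilibria are unique. The results above show that it also decides whether they can be computed efficiently.

The exponent in Theorem 6.1 is large, and we have not tried to reduce it. The theorem classifies complexity and does not yet give a practical solver. Its algorithm is a nested scheme built from perturbed gradient steps. It would be interesting to obtain the same guarantee from a single loop that updates positions and levels together.

The method computes equilibria and does not follow the Wasserstein gradient flow. We also use concentration on the Euclidean ball, so other domains require further work.

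## Appendix A Preliminary facts

**Proof of Proposition 3.1.** The Lipschitz bound follows from $W_2(\mu_w,\mu_{w'})\le\|w-w'\|$.

Suppose that $w_i-w_j$ and $w_i'-w_j'$ are linearly independent for all $i\ne j$. Since $d\ge2$, such pairs $(w,w')$ are dense. Along the segment from $w$ to $w'$, all distances between particles exceed some $s>0$. On any subsegment where each particle moves less than $s/2$, matching equal indices is optimal. Thus $g$ is convex on all short subsegments, and hence on the whole segment. Continuity extends this to all pairs.

Averaging $w$ over all permutations gives the last claim for $\mu_w$. It extends to all $\mu$ by density. ∎

**Properties of $f$.** Under McCann's condition, $v\mapsto\Psi(v^{1/d})$ is convex. Its perspective $f$ is therefore convex. On $[1,\infty)$, the profile lies between an affine function and $\Psi(1)$, so $f(0+)=0$ because $d\ge2$. Hence $f$ satisfies the hypotheses of Theorem 4.1. For any such $f$, Jensen's inequality gives $U\ge f(1)=U(\upsilon)$.

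**Proof of Proposition 7.1.** (a) The vectors $K(X_i,\cdot)$ are independent in the kernel's Hilbert space and have squared norm at most $B_0$. Hence $\mathbb E\,\mathrm{MMD}_K^2(\mu_X,\frac1n\sum_i\rho_i)\le B_0/n$.

(b) Only the diagonal terms differ. Their contribution is $\frac1{2n^2}\sum_i[W(0)-\mathbb EW(X_i-X_i')]$, where $X_i'$ is an independent copy of $X_i$. Now use $|X_i-X_i'|\le2$. ∎

## Appendix B Proof of Theorem 4.1

### B.1 Two lemmas

**Lemma B.1.** *Let $P$ be convex and $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $0<\eta,\gamma\le1/2$. Set $\pi\propto e^{-d(P+\eta|x|^2)}$. Run (PGD) with slopes from a $\zeta$-oracle for $P$. Then $\int|x|^2d\pi\le\Lambda^2/\eta^2$ and*

$$W_2^2(\mathrm{law}(y_k),\pi)\le\frac{\Lambda^2}{\eta^2}e^{-4\eta\gamma k}+\frac{\zeta+15\Lambda^2\sqrt\gamma}{2\eta}.$$

*Proof.* Integration by parts gives $\int\langle\nabla P+2\eta x,x\rangle\,d\pi=1$. Since $\Lambda|x|\le\eta|x|^2+\Lambda^2/(4\eta)$, the moment bound follows.

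Let $P_s$ be a mollification of $P$ with $\|P_s-P\|_\infty\le s$. It is convex, smooth and $\Lambda$-Lipschitz. Let $X$ be the stationary solution of

$$dX=-(\nabla P_s(X)+2\eta X)\,dt+\sqrt{2/d}\,dB.$$

Define $\tau$ by $e^{-2\eta\tau}=1-2\eta\gamma$, so that $\gamma\le\tau\le2\gamma$. With the same Brownian motion and $Y_0=0$, solve

$$dY=-(p_k+2\eta Y)\,dt+\sqrt{2/d}\,dB\qquad\text{on }[k\tau,(k+1)\tau].$$

Then $y_k=Y_{k\tau}$ follows (PGD). Variation of constants gives $\mathbb E|Y_t|\le\Lambda/(2\eta)+(2\eta)^{-1/2}$. On the $k$-th interval, therefore,

$$\mathbb E|Y_t-y_k|\le3\Lambda\tau+\sqrt{2\tau}\le5\Lambda\sqrt\tau.$$

Adding the two minorant inequalities gives $\langle\nabla P_s(X)-p_k,X-y_k\rangle\ge-\zeta-2s$. The noise cancels in $X-Y$, so

$$\frac12\frac d{dt}\mathbb E|X-Y|^2\le-2\eta\,\mathbb E|X-Y|^2+\zeta+2s+10\Lambda^2\sqrt\tau.$$

Apply Grönwall's inequality and the moment bound for $X_0$, and let $s\to0$. ∎

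For $v\in(0,1]$, let $M(v)$ be the smallest average of $V$ over a subset of $\Omega$ of measure $v$.

**Lemma B.2.** *Let $V$ be convex and $1$-Lipschitz. If $v\le v'\le\min(1,e^{sd}v)$, then $M(v')\le M(v)+\sqrt{2s}$.*

*Proof.* Let $Q$ be the quantile function of $V$ under $\upsilon$. The Brunn–Minkowski inequality, applied to sublevel sets, shows that $r\mapsto Q(r^d)$ is convex. It is also nondecreasing. Since $M(v)=\int_0^1Q(vu)\,du$, the function $y\mapsto M(e^{yd})$ is convex and nondecreasing on $(-\infty,0]$. Hence

$$M(v')-M(v)\le M(1)-M(e^{-sd}).$$

The law $\upsilon$ is the projection of the uniform law on the sphere $S^{d+1}$, whose Ricci curvature is $d$. Gaussian concentration under positive curvature [24, Chapter 2] gives

$$\int_\Omega e^{\theta(M(1)-V)}dx\le e^{\theta^2/(2d)}\qquad(\theta>0).$$

Apply Jensen's inequality on a set of measure $e^{-sd}$ to get $\theta(M(1)-M(e^{-sd}))\le sd+\theta^2/(2d)$. Optimize over $\theta$. ∎

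### B.2 The construction

Subtract from $V$ the oracle's value at the origin, so that $V(0)\in[0,1]$ and $|V|\le2$ on $\Omega$. Fix $\eta\le1/4$ and $\beta=4/\eta^2$. Let $\Pi$ be the projection onto $\Omega$, and let $V_{\min}=\min_\Omega V$. For $t\in[-2,2]$, set

$$Z_t=\int_{\mathbb R^d}e^{-d(\beta H_t+\eta|x|^2)}dx,\qquad \pi_t=Z_t^{-1}e^{-d(\beta H_t+\eta|x|^2)}\le Z_t^{-1}.$$

The function $H_t$ is convex and $3$-Lipschitz. A $\zeta$-oracle for $V$ yields one for $H_t$: given a minorant $a$ at $x$, bound $(V-t)_+$ below by $a-t$ if $a(x)>t$, and by $0$ otherwise.

**Step 1: the potential energy of $\pi_t$.** Let $Y\sim\pi_t$. For any density proportional to $e^{-R}$ with $R$ convex and finite, integration by parts gives

$$\mathbb E R(Y)-R(x_0)\le\mathbb E\langle\nabla R(Y),Y-x_0\rangle=d.$$

Take $x_0$ to be a minimizer of $V$ on $\Omega$. This yields $\mathbb EH_t(Y)\le(V_{\min}-t)_++\eta^2/2$. Comparing $x$ with $\Pi x$ shows that $H_t(x)\ge(V_{\min}-t)_++(|x|-1)_+$. Therefore

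$$\mathbb E(|Y|-1)_+\le\eta^2/2. \tag{5}$$

Suppose now that $t\ge V_{\min}$. On $\Omega\cap\{V\le t\}$ we have $\pi_t\ge e^{-\eta d}/Z_t$. Writing $V=t+(V-t)_+-(t-V)_+$ gives

$$\int V\,d\pi_t\le t+\eta^2-\frac1{e^{\eta d}Z_t}\int_\Omega(t-V)_+dx. \tag{6}$$

The same identity gives $M(v')\ge t-\frac1{v'}\int_\Omega(t-V)_+dx$. Thus

$$\int V\,d\pi_t\le M(v')+\eta^2\qquad\text{if }t\ge V_{\min}\text{ and }e^{\eta d}Z_t\le v'\le1. \tag{7}$$

**Step 2: a sampler with a density bound.** By Lemma B.1, $\eta^{-C}$ steps of (PGD) with an $\eta^C$-oracle produce a point $X$ that can be coupled with $Y$ so that $\mathbb E|X-Y|\le\eta^3$. Draw an independent $\xi\sim\upsilon$, and let $\nu_t$ be the law of

$$X'=\Pi\Big(\frac{X+\eta\xi}{1+3\eta}\Big).$$

By (5) and Markov's inequality, the event $\mathcal G=\{|X-Y|\le\eta^2,\ |Y|\le1+\eta\}$ has probability at least $1-2\eta$. On $\mathcal G$, the projection is inactive and $B(X,\eta)\subset B(Y,\eta+\eta^2)$. Hence, for $A\subset\Omega$,

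$$\mathbb P(X'\in A,\ \mathcal G)\le(1+\eta)^d\,\mathbb P\big(Y+(\eta+\eta^2)\xi\in(1+3\eta)A\big)\le e^{4\eta d}|A|/Z_t.$$

The minimum of the measures $\nu_t$ and $e^{4\eta d}Z_t^{-1}\upsilon$ thus has mass at least $1-2\eta$. Normalize it to a probability density $\sigma_t$. Then

$$\mathrm{TV}(\nu_t,\sigma_t)\le2\eta,\qquad \sigma_t\le e^{6\eta d}/Z_t,\qquad \Big|\int V\,d(\sigma_t-\pi_t)\Big|\le C\eta. \tag{8}$$

The last bound uses (5) and $|X'-Y|\le|X-Y|+\eta+3\eta|Y|+(|Y|-1)_+$.

**Step 3: estimation.** Take a grid $-2=t_1<\dots<t_J=2$ with spacing at most $\eta/\beta$ and $J\le C\eta^{-3}$. Write $Z_j,\nu_j,\sigma_j$ for the objects at level $t_j$, and add $\nu_0=\sigma_0=\upsilon$. With probability at least $1-\eta$, we can compute numbers $\widehat z_j$ for $j\ge1$ and $e_j\in[-2,2]$ for $j\ge0$ such that

$$|\widehat z_j-d^{-1}\log Z_j|\le\eta,\qquad \Big|e_j-\int V\,d\nu_j\Big|\le\eta. \tag{9}$$

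The $e_j$ are clipped sample means. For $\widehat z_j$, let $\pi_{t,u}\propto e^{-d(uH_t+\eta|x|^2)}$ and use

$$\frac1d\log Z_t=\frac1d\log\frac{\Gamma(d/2+1)}{(\eta d)^{d/2}}-\int_0^\beta\Big(\int H_t\,d\pi_{t,u}\Big)du.$$

The inner integral is nonnegative and nonincreasing in $u$. At $u=0$ it is at most $C\eta^{-1/2}$, since $H_t\le3+3|x|$. A Riemann sum with $\eta^{-C}$ nodes therefore has error at most $\eta/2$.

At each node, Lemma B.1 with $\Lambda=3\beta$ gives samples of $H_t$ with bias at most $\eta/(4\beta)$ and second moment at most $\eta^{-C}$, each at cost $\eta^{-C}$. Chebyshev's inequality and a union bound give (9) with $\eta^{-C}$ calls in total.

Set $v_0=1$ and $v_j=\min(1,e^{d(\widehat z_j-7\eta)})$. Until Step 6, assume that (9) holds. Since $\sigma_j$ is a probability density on $\Omega$, (8) forces $e^{-6\eta d}Z_j\le1$. We obtain

$$\sigma_j\le1/v_j,\qquad \Big|e_j-\int V\,d\sigma_j\Big|\le C\eta,\qquad v_j\ge e^{-8\eta d}Z_j\ \ (j\ge1). \tag{10}$$

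**Step 4: the levels cover all volumes.** We claim that every $v\in(0,1]$ has an index $j$ with

$$v_j\ge v,\qquad e_j\le M(v)+C\sqrt\eta. \tag{11}$$

Let $v'=\min(1,e^{10\eta d}v)$. By Lemma B.2, it suffices to find $j$ with $v_j\ge v$ and $e_j\le M(v')+C\eta$. If $v'=1$, take $j=0$.

Otherwise, let $j$ be the first index with $t_j\ge V_{\min}$ and $Z_j\ge e^{8\eta d}v$. It exists because $Z_J\ge e^{-\eta d}$. By (10), $v_j\ge v$. There are two cases.

- If $j=1$ or $t_{j-1}<V_{\min}$, then $t_j\le V_{\min}+\eta\le M(v')+\eta$, and (6) applies.
- Otherwise $Z_{j-1}<e^{8\eta d}v$. The grid spacing gives $Z_j\le e^{\eta d}Z_{j-1}$. Hence $e^{\eta d}Z_j\le v'$, and (7) applies.

In both cases, (8) and (10) complete the claim.

**Step 5: water-filling.** Let $T$ be the lower convex envelope on $[0,1]$ of the points $(0,0)$ and $(v_j,v_je_j)$. By convexity and (11),

$$T(v)\le v\,(M(v)+C\sqrt\eta).$$

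Let $\rho$ be any density on $\Omega$, and let $\rho^\downarrow$ be its nonincreasing rearrangement on $(0,1)$. Then $\int_0^1f(\rho^\downarrow)=U(\rho)$, and the layer-cake formula gives

$$\int_0^1T'\rho^\downarrow=\int_0^\infty T(|\{\rho>s\}|)\,ds\le\int V\,d\rho+C\sqrt\eta.$$

Consequently,

$$\min_{u\ge0,\ \int_0^1u=1}\ \int_0^1\big(f(u)+T'u\big)\le\Phi_V^*+C\sqrt\eta. \tag{12}$$

Since $T'$ is nondecreasing, rearranging $u$ in nonincreasing order does not increase this objective. Neither does averaging $u$ between consecutive vertices of $T$. So (12) is a water-filling problem, and by compactness it has a nonincreasing step minimizer

$$u=\sum_j\frac{a_j}{v_j}\mathbf 1_{(0,v_j)}.$$

Here $a$ is a probability vector supported on vertices of $T$. In particular, $\int_0^1T'u=\sum_ja_je_j$. Define

$$\nu=\sum_ja_j\nu_j,\qquad \sigma=\sum_ja_j\sigma_j,\qquad \widehat U=\int_0^1f(u).$$

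For every $A\subset\Omega$, (10) gives

$$\sigma(A)\le\sum_ja_j\min(|A|/v_j,1)=\int_0^{|A|}u.$$

Taking $A=\{\sigma>s\}$ shows that $\int_\Omega(\sigma-s)_+\le\int_0^1(u-s)_+$ for all $s\ge0$. The masses of $\sigma$ and $u$ agree, and $f$ is an increasing limit of convex piecewise affine functions. Hence $U(\sigma)\le\widehat U$; this is the Hardy–Littlewood–Pólya argument. Together with (10) and (12), it gives

$$\Phi_V^*\le U(\sigma)+\int V\,d\sigma\le\widehat U+\int V\,d\sigma\le\Phi_V^*+C\sqrt\eta.$$

Since also $\mathrm{TV}(\nu,\sigma)\le2\eta$, all three errors in the theorem are at most $C\sqrt\eta$.

**Step 6: failure of the estimates.** If (9) fails, the algorithm still computes $\nu$ and $\widehat U$ as above, and we define $\sigma=\upsilon$. Then $\Phi_V(\sigma)-\Phi_V^*\le2$. Comparison with $u\equiv1$ gives $f(1)\le\widehat U\le f(1)+4$. This event contributes at most $4\eta$ to each expectation. Choose $\eta=\delta^2/C$. ∎

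## Appendix C Proof of Theorem 5.1

Let $\mathrm{gap}_i=\Phi_{V_i}(\rho_i)-\Phi_{V_i}^*$. Fix densities $\sigma_1,\dots,\sigma_n$ of finite energy. Let $(X_i,Y_i)$ be independent optimal couplings of $(\rho_i,\sigma_i)$.

For $t\in[0,1]$, use the law of $(1-t)X_i+tY_i$ as a competitor for $\Phi_{V_i}^*$. Displacement convexity of $U$ and smoothness of $h$ give

$$-\mathrm{gap}_i\le t\big(U(\sigma_i)-U(\rho_i)\big)+tn\,\mathbb E\langle\partial_ih(X),Y_i-X_i\rangle+\frac{\ell t^2}2\mathbb E|Y_i-X_i|^2.$$

Strong convexity gives

$$\sum_i\langle\partial_ih(X),Y_i-X_i\rangle\le h(Y)-h(X)-\frac\lambda2\|Y-X\|^2.$$

Averaging over $i$, we obtain

$$\frac1n\sum_i\mathrm{gap}_i\ge t\big(\mathcal E(\rho)-\mathcal E(\sigma)\big)+\frac{t\lambda-t^2\ell}2\,\mathbb E\|Y-X\|^2. \tag{13}$$

By (4), one step changes $\mathcal E$ in expectation by at most $\frac1n\big(\alpha-\mathbb E\,\frac1n\sum_i\mathrm{gap}_i\big)$.

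(a) Take $t=\lambda/\ell$ in (13) and optimize over $\sigma$. Then $\Delta_{k+1}\le(1-\frac\lambda{\ell n})\Delta_k+\frac\alpha n$, which proves the claim.

(b) Use $\|Y-X\|\le2$, and take $t=2n/N$ with $N=k+2n$. Then

$$\Delta_{k+1}\le\Big(1-\frac2N\Big)\Delta_k+\frac{8\ell n}{N^2}+\frac\alpha n.$$

The claim follows by induction, since $(N-1)/N^2\le1/(N+1)$. ∎

## Appendix D Proof of Theorem 6.1

Divide $F$ by $L$, so that $L=1$. Set $\lambda=\epsilon/10$ and $n=\lceil\lambda^{-2}\rceil$.

**Step 1: smoothing.** By Proposition 3.1, $g$ is convex and $1$-Lipschitz. Its Moreau envelope

$$g_\lambda(w)=\min_y\Big\{g(y)+\frac{\|w-y\|^2}{2\lambda}\Big\}$$

is convex, $1$-Lipschitz and $\lambda^{-1}$-smooth, and $g-\lambda/2\le g_\lambda\le g$. Let $\psi(x)=|x|^2/2$ on $\Omega$ and $\psi(x)=|x|-1/2$ outside. Define

$$h(w)=g_\lambda(w)+\frac\lambda n\sum_i\psi(w_i).$$

This function is $2$-Lipschitz and $\ell$-smooth with $\ell=2/\lambda$. On $\Omega^n$, it is $\lambda$-strongly convex and $|h-g|\le\lambda/2$. In each particle, $nh$ is Lipschitz with constant $\Lambda_0=2\sqrt n$.

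A $\zeta$-oracle for $g_\lambda$, and hence for $h$, costs $O(1/\zeta)$ calls. To see this, let $a$ be an affine minorant of $g$ with slope $p$ for $\|\cdot\|$, so that $\|p\|\le1$. Then $a-\lambda\|p\|^2/2$ is an affine minorant of $g_\lambda$. The concave function $a\mapsto a(w)-\lambda\|p\|^2/2$ has maximum $g_\lambda(w)$. Its linearization is maximized by a tangent of $g$ at $w-\lambda p$. A Frank–Wolfe step of size $s$ therefore turns an error $e$ into at most $(1-s)e+2\lambda s^2$. With $s=2/(k+2)$, the error after $k\ge1$ steps is at most $8\lambda/(k+2)$.

**Step 2: approximation.** Let $\bar\rho=\frac1n\sum_i\rho_i$. Convexity of $f$ and (3) give

$$F(\bar\rho)\le\mathcal E(\rho_1,\dots,\rho_n)+\tfrac32\lambda,\qquad \mathcal E(\sigma,\dots,\sigma)\le F(\sigma)+\tfrac32\lambda. \tag{14}$$

In particular, $|\mathcal E^*-F^*|\le\frac32\lambda$.

**Step 3: one update.** The algorithm stores samplers $\nu_j$ and numbers $\widehat U_j$. The analysis also tracks densities $\rho_j$. Initially, $\nu_j=\rho_j=\upsilon$ and $\widehat U_j=f(1)$.

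To update particle $i$, draw a batch $S=(w^1,\dots,w^B)$ independently from $\bigotimes_j\nu_j$. Let $\phi_b(x)$ be the value of $nh$ at $w^b$ with its $i$-th particle replaced by $x$, and set $V_S=\frac1B\sum_b\phi_b$. Apply Theorem 4.1 to $V_S/\Lambda_0$ and $f/\Lambda_0$ with accuracy $\delta/\Lambda_0$. After rescaling, this gives new $\nu_i$, $\widehat U_i$ and $\rho_i=\sigma_S$, with all three expected errors at most $\delta$.

The index sequence is independent of the other randomness. Hence, conditionally on that sequence and at all times,

$$\mathbb E\,\mathrm{TV}(\nu_j,\rho_j)\le\delta,\qquad \mathbb E|\widehat U_j-U(\rho_j)|\le\delta. \tag{15}$$

We now verify (4). Condition on the past and on $i$, and let $V'=\mathbb EV_S$. Let $S^b$ be the batch with $w^b$ replaced by an independent copy. The oscillation of $V_S-V_{S^b}$ on $\Omega$ is at most $4\Lambda_0/B$, so

$$\mathbb E\big[\Phi_{V_S}(\sigma_{S^b})-\Phi^*_{V_S}\big]\le\delta+4\Lambda_0/B.$$

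The potential $V_S$ is $\lambda$-strongly convex on $\Omega$. Evaluating $\Phi_{V_S}$ at the displacement midpoint of $\sigma_S$ and $\sigma_{S^b}$ gives

$$\frac\lambda8\,\mathbb EW_2^2(\sigma_S,\sigma_{S^b})\le\delta+2\Lambda_0/B.$$

The density $\sigma_{S^b}$ has the same law as $\sigma_S$ and is independent of $w^b$. Therefore

$$\mathbb E\int(V'-V_S)\,d\sigma_S=\frac1B\sum_b\mathbb E\int\phi_b\,d(\sigma_{S^b}-\sigma_S)\le\Lambda_0\sqrt{\frac8\lambda\Big(\delta+\frac{2\Lambda_0}B\Big)}.$$

We also have $\mathbb E\Phi^*_{V_S}\le\Phi^*_{V'}$ and

$$\sup_\Omega|V'-V_i|\le2\Lambda_0\sum_{j\ne i}\mathrm{TV}(\nu_j,\rho_j).$$

Taking full expectations and using (15), we obtain (4) with

$$\alpha=\delta+\Lambda_0\sqrt{\frac8\lambda\Big(\delta+\frac{2\Lambda_0}B\Big)}+4\Lambda_0n\delta.$$

Choose $1/\delta$ and $B$ to be large enough universal powers of $1/\lambda$ that $\alpha\le\lambda^3/2$.

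**Step 4: conclusion.** Since $\upsilon$ minimizes $U$, we have $\Delta_0\le4$. After $k=\lceil2n\lambda^{-2}\log(4/\lambda)\rceil$ updates, Theorem 5.1(a) gives $\Delta_k\le2\lambda$.

Output $\nu=\frac1n\sum_i\nu_i$, and take $\rho=\bar\rho$. By (14) and (15),

$$\mathbb E[F(\rho)-F^*]\le5\lambda,\qquad \mathbb E\,\mathrm{TV}(\nu,\rho)\le\delta.$$

Let $\widehat F$ be $\frac1n\sum_i\widehat U_i$ plus the average of $g$ over $n$ independent configurations drawn from $\bigotimes_i\nu_i$. Since $g$ oscillates by at most $2$ on $\Omega^n$,

$$\mathbb E|\widehat F-\mathcal E(\rho_1,\dots,\rho_n)|\le\delta+\lambda+2n\delta+\lambda/2\le2\lambda.$$

Hence $\mathbb E|\widehat F-F^*|\le6\lambda$.

Every loop has length at most $\epsilon^{-C}$, the nesting depth is fixed, and an operation on one particle costs $O(d)$. The cost bounds follow. ∎

## Appendix E Proof of Theorem 8.1

Choose $0<a<b<1$ and $c>0$ with $\Psi''\le-c$ on $[a,b]$. Set

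$$\varphi=-\Psi,\qquad D=\max_{[a,2]}|\Psi'|,\qquad L=2D.$$

**Step 1: a family of admissible functions.** Let $q_\mu$ be the quantile function of $|x|$ under $\mu$, and let $\bar q_\mu$ be its truncation to $[a,b]$. Let $\mathcal Z$ be the set of nondecreasing functions $z:(0,1)\to[a,b]$. For nonempty $\mathcal S\subset\mathcal Z$, define

$$G_{\mathcal S}(\mu)=\sup_{z\in\mathcal S}\int_0^1\Big[\varphi(z)+\varphi'(z)\big(\max(q_\mu,a)-z\big)\Big]+D\int_0^1(q_\mu-b)_+.$$

The weight $\varphi'\circ z$ is nonnegative and nondecreasing. By the rearrangement inequality, $\int_0^1\varphi'(z)\max(q_\mu,a)$ is the maximum of

$$\mathbb E\big[\varphi'(z(\omega))\max(|X|,a)\big]$$

over couplings of $X\sim\mu$ with a uniform $\omega\in(0,1)$. This expression is convex in $X$, as is $\mathbb E(|X|-b)_+$. Thus $G_{\mathcal S}$ is convex along every coupling. Moreover,

$$|G_{\mathcal S}(\mu)-G_{\mathcal S}(\nu)|\le L\|q_\mu-q_\nu\|_1\le LW_2(\mu,\nu). \tag{16}$$

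For measures on $\Omega$,

$$\|q_\mu-q_\nu\|_1=\int_0^1\big|\mu(|x|>t)-\nu(|x|>t)\big|\,dt\le\mathrm{MMD}_K(\mu,\nu),$$

where $K(x,y)=\min(|x|,|y|)\le1$. By Proposition 7.1(a), $G_{\mathcal S}$ is $L$-admissible.

**Step 2: hidden wells.** Let $N\ge2$ and $\kappa=(b-a)/(2N)$. For $\theta\in\{0,1\}^N$, let $z_\theta\in\mathcal Z$ take the value

$$z_{\theta,j}=a+\kappa(2j-1+\theta_j)\qquad\text{on }\big(\tfrac{j-1}N,\tfrac jN\big].$$

Greedy selection and Hoeffding's inequality give a set $\Theta$ of at least $e^{N/8}$ words at mutual Hamming distance at least $N/4$. The corresponding functions are at $L^2$ distance at least $\kappa/2$. The closed $L^2$ balls $\mathcal B_\theta$ of radius $\kappa/5$ around them are therefore disjoint. Define

$$G_0=G_{\mathcal Z},\qquad G_\theta=G_{\mathcal Z\setminus\mathcal B_\theta},\qquad \Delta=\frac c2\Big(\frac\kappa5\Big)^2,$$

and let $F_0=G_0+U$ and $F_\theta=G_\theta+U$.

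The supremum defining $G_0(\mu)$ is attained at $z=\bar q_\mu$. If $\bar q_\mu\notin\mathcal B_\theta$, then $G_\theta=G_0$ near $\mu$, and the two oracles may give the same answer. We say that a query *hits* $\theta$ if $\bar q_\mu\in\mathcal B_\theta$. Each query hits at most one $\theta$.

**Step 3: a lower bound on $F_0$.** Let $s=\min(\kappa,\Delta/(8D))$. For a density $\rho$ on $\Omega$, let $X\sim\rho$ and $R=\rho(X)^{-1/d}$. Then $\mathbb P(R>t)\le t^{-d}$, so $\mathbb ER^{2p}\le2$ when $d\ge4p$. Also,

$$\mathbb P(R>|X|+s)\le\int_\Omega(|x|+s)^{-d}dx\le\frac ds(1+s)^{1-d}=:\chi.$$

Let $\bar r$ be the truncation of $|X|$ to $[a,b]$. When $R\le|X|+s$, monotonicity gives

$$\Psi(R)\ge\Psi(\max(|X|,a)+s)\ge\Psi(\bar r)-D(|X|-b)_+-Ds.$$

On the complementary event, use the growth bound and the Cauchy–Schwarz inequality. For a constant $C_\Psi$, we obtain

$$U(\rho)\ge-\int_0^1\varphi(\bar q_\rho)-D\int_0^1(q_\rho-b)_+-Ds-C_\Psi\sqrt\chi.$$

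Choosing $z=\bar q_\rho$ in $G_0$ gives $F_0(\rho)\ge-Ds-C_\Psi\sqrt\chi$. Both $s$ and $\Delta$ are of order $N^{-2}$. If $d\ge C'_\Psi N^2\log N$, it follows that

$$F_0(\rho)\ge-\Delta/4\qquad\text{for every }\rho. \tag{17}$$

Enlarging $C'_\Psi$, we also have $(1-s)^d\le1/2$.

**Step 4: an upper bound on $F_\theta^*$.** Let $\rho_\theta$ put mass $1/N$ uniformly on each of the disjoint shells $\{z_{\theta,j}-s<|x|\le z_{\theta,j}\}$. The $j$-th shell has measure at least $z_{\theta,j}^d/2$, so its density is at most $z_{\theta,j}^{-d}$. Therefore $U(\rho_\theta)\le-\int_0^1\varphi(z_\theta)$.

We have $\max(q_{\rho_\theta},a)\le z_\theta\le b$. Strong convexity of $\varphi$ on $[a,b]$ gives

$$G_\theta(\rho_\theta)\le\int_0^1\varphi(z_\theta)-\frac c2\inf_{z\notin\mathcal B_\theta}\|z-z_\theta\|_2^2.$$

Hence

$$F_\theta^*\le-\Delta. \tag{18}$$

**Step 5: counting queries.** Choose the largest $N$ with $\Delta\ge12\epsilon$, so that $N$ is of order $\epsilon^{-1/2}$. Run an algorithm on $G_0$ and on $G_\theta$ with the same randomness. The two runs agree until a query hits $\theta$.

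For task (i), (17) and (18) show that no answer is correct for both functions. So the run on $G_0$ hits each $\theta$ with probability at least $1/3$. Summing over $\theta$ gives $Q\ge|\Theta|/3$.

For task (ii), suppose that the run on $G_\theta$ succeeds. Then its law $\nu$ satisfies $\mathrm{TV}(\nu,\rho)\le\epsilon/L$ for some $\rho$ that is $\epsilon$-optimal for $F_\theta$. Since $\|q_\nu-q_\rho\|_1\le\mathrm{TV}(\nu,\rho)$, (16)–(18) give

$$(G_\theta-G_0)(\nu)\le F_\theta(\rho)-F_0(\rho)+2\epsilon\le-\tfrac34\Delta+3\epsilon\le-\Delta/2.$$

Draw $n=\lceil(8L/\Delta)^2\rceil$ samples and query their empirical measure. By the kernel bound in Step 1, passing from $\nu$ to this measure changes $G_\theta-G_0$ by at most $2L/\sqrt n\le\Delta/4$ in expected absolute value. With probability at least $1/2$, the two functions differ there, and the query hits $\theta$.

The extended algorithm thus hits each $\theta$ with probability at least $1/3$. The same is true of its run on $G_0$, because the runs agree until the first hit. Hence $(n+1)Q+1\ge|\Theta|/3$.

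Since $|\Theta|\ge e^{N/8}$ and $n=O(\epsilon^{-2})$, both tasks require $Q\ge\exp(c_2/\sqrt\epsilon)$ for small $\epsilon$. ∎
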